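Claude

*Autonomous unpublished manuscript*

Research Note

# Adaptive versionspaces: a tight quasi-polynomial bound for depth-first search over products of chains

## Abstract

The Iterative Versionspace algorithm of Sablon, De Raedt and Bruynooghe finds maximally general descriptions by depth-first specialization. Its memory is linear in the number of examples, but its search tree can be exponentially larger than the $\mathcal G$-set. We show that a better choice of the next example, and of the order of the alternatives, makes this overhead quasi-polynomial in every language that is a product of chains. For $m$ negative examples, any positive lower- and upperbounds, and descriptions of $\ell$ bits, our randomized rule takes polynomial time per node and stores $O(m\ell)$ descriptions. It always lists $\mathcal G$ exactly, and it produces the first $k$ elements in expected time $(2m\ell)^{O(\log 2k)}$. The rule also applies to the hitting set algorithm MMCS, whose previously analyzed heuristics have exponential worst cases. The exponent is optimal up to a constant factor: no choice of examples and orders does better, even with the pruning tests of MMCS and on hypergraphs whose edges have three vertices.

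*Keywords:* Concept learning; Versionspaces; Depth-first search; Minimal hitting sets

## 1. Introduction

The Candidate Elimination algorithm (CE) [19] keeps the set $\mathcal G$ of maximally general descriptions consistent with the examples seen so far. This set can be exponentially large [13]. The Iterative Versionspace algorithm (ITVS) [21] avoids storing it. ITVS takes a negative example covered by the current description, tries the most general specializations that exclude it, and backtracks. Its memory is linear in the number of examples.

The time analysis in [21] is relative to the size of the search space, which is fixed by the order of the examples. That space can be exponential even when the final $\mathcal G$ has one element. A depth-first search, however, has a freedom that CE lacks: it can treat the examples in a *different order in every branch*. We ask how close this freedom brings the size of the search to the size of its answer, and whether linear memory is enough to exploit it.

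For Boolean features the same search is the core of MMCS [20], one of the fastest algorithms in practice for listing minimal hitting sets [12]. Hörmann and Schirneck [14] recently showed that MMCS can take exponential time on inputs with polynomially many solutions, both with its default heuristics and with a refinement of them. They note that no worst-case guarantee is known for it, and ask whether some heuristic makes it output-polynomial.

We determine what the choice of examples and alternatives can achieve, up to a constant factor in the exponent. Let the language be a product of chains with descriptions of $\ell$ bits, and let there be $m$ negative examples and no negative upperbounds.

- There is a randomized rule that takes polynomial time per node, stores $O(m\ell)$ descriptions, and reaches the $k$th element of $\mathcal G$ after an expected $(2m\ell)^{O(\log 2k)}$ nodes. The whole search has expected size $(2m\ell)^{O(\log 2|\mathcal G|)}$. The output is always correct, and the bounds remain valid when sound pruning tests are added (Theorem 14).
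- Every rule, whatever its cost, needs $(2m\ell)^{\Omega(\log 2|\mathcal G|)}$ nodes on a family of Boolean instances. This holds with or without the pruning tests of MMCS (Theorem 16).

Thus MMCS can be made output-quasi-polynomial by changing only its branching heuristic, and no branching heuristic makes it output-polynomial.

The main difficulty is that a good order of the alternatives depends on $\mathcal G$, which is unknown and too large to store. Our rule learns the order from small samples returned by subtrees that it has already searched.

Section 2 fixes the terminology, and Section 3 reviews earlier work. Section 4 describes the algorithm, which Section 5 illustrates. The upper bounds are proved in Section 6 and the lower bound in Section 7.

## 2. Terminology

**Definition 1.** The language is $\mathcal L=\prod_{i=1}^n\{0,\dots,h_i\}$, with all $h_i\ge1$, and $\le$ denotes the coordinatewise order. Larger values are more specific: $c$ *covers* $e$ if $c\le e$. A description occupies $\ell=\sum_i\lceil\log_2(h_i+1)\rceil$ bits, so $n\le\ell$ and $|\mathcal L|\le2^\ell$.

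As in [18, 21], examples and other bounds belong to $\mathcal L$. The positive upperbounds say that the target is at least $c^0$, their coordinatewise maximum. The positive lowerbounds (positive examples) say that it is at most $u^0$, their coordinatewise minimum. In the absence of such bounds, $c^0=(0,\dots,0)$ and $u^0=(h_1,\dots,h_n)$. We regard $c^0$ and $u^0$ as given, together with a set $E$ of $m\ge1$ negative examples.

**Definition 2.** Let $E(c)=\{e\in E\mid c\le e\}$. A *solution* is a description $c$ with $c^0\le c\le u^0$ and $E(c)=\emptyset$. The set of $\le$-minimal solutions is $\mathcal G$.

We assume that $u^0$ is a solution, since otherwise $\mathcal G$ is empty.

**Definition 3.** For a solution $u$, $\mathtt{witness}(u)$ is obtained by lowering each coordinate in turn to the least value that still gives a solution.

The witness is an element of $\mathcal G$ below $u$. It is computable in polynomial time, because the new value of coordinate $i$ is $c^0_i$ or $e_i+1$ for some $e\in E$.

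Two cases are of particular interest.

- *Conjunctions over tree-structured attributes, with at least one positive example $p$.* The descriptions covering $p$ form a product of chains. Each negative example may be replaced by its least common generalization with $p$.
- *Hypergraphs.* Let all $h_i=1$, and represent an edge by the indicator vector of its complement. With no positive bounds, $\mathcal G$ is the set of minimal hitting sets, and $\ell=n$.

Reversing all chains gives the dual results for the set $\mathcal S$ of maximally specific descriptions and negative upperbounds. If both kinds of negative bounds occur, the true $\mathcal G$-set is obtained by filtering our $\mathcal G$ through the negative upperbounds. Our bounds then refer to the size before filtering. Some such restriction is needed, because with both kinds even consistency contains the NP-complete monotone satisfiability problem.

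## 3. Motivation and related work

On hypergraphs, CE is Berge multiplication. A suitable order of the edges makes it subexponential [5], but there are inputs on which every order is superpolynomial [9, 23]. ITVS [21] and the algorithm of Kavvadias and Stavropoulos [16] run this process depth-first in polynomial memory. Neither comes with a time bound in terms of the size of the output.

MMCS [20] chooses an unhit edge afresh at each node, by default one with the fewest available vertices. It also has two pruning tests. A vertex set is *redundant* if one of its vertices has no private edge, that is, no edge meeting the set in that vertex alone. MMCS discards a node whose current set is redundant. It also withholds from sibling branches every *violator*, a vertex whose addition makes the current set redundant or a hitting set. The exponential lower bounds of [14] concern specific heuristics for this algorithm, and are the work closest to ours.

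Other algorithms have long been known to be quasi-polynomial. Let $N$ be the combined size of input and output. Fredman and Khachiyan [11] obtain time $N^{o(\log N)}$, and their method extends to products of chains [4]. For hypergraphs the bound is now $N^{O(\sqrt{\log N/\log\log N})}$ [10], which is optimal under the Exponential Time Hypothesis [17]. These methods generate solutions by testing the stored list of earlier ones for completeness. Tamaki [24] obtains quasi-polynomial total time in space polynomial in the input alone. We do not improve the best time bound for the hitting set problem itself. Our subject is the depth-first search of ITVS and MMCS, for which we know of no earlier quasi-polynomial bound.

Several of our tools are borrowed.

- Finding a good branching step from a random assignment, and measuring progress by both clauses and terms, go back to [7, 11].
- Estimating and sampling a set through minimal hash values is standard [1, 6].
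- Keeping the randomness of a sketch hidden until it is used, and acting only when an estimate has grown by a fixed factor, resembles sketch switching [2].
- We use heavy and light children as in [22], and a random walk in the style of asymmetric Prover–Delayer games [3].

Decision trees can need $N^{\Omega(\log N)}$ leaves for functions with DNF and CNF of size $N$ [15], including monotone functions [9]. This already bounds the search from below when there is no pruning. Section 7 shows that the pruning of MMCS does not escape the bound.

## 4. Adaptive versionspaces

### 4.1. The search

A *node* is a pair $x=(c,u)$ with $c^0\le c\le u\le u^0$. Its *box* is $\{z\mid c\le z\le u\}$.

**Definition 4.** The *candidates* of $e\in E(c)$ are the features in $C(e)=\{i\mid e_i<u_i\}$. Given a listing $i_1,\dots,i_r$ of $C(e)$, the $j$th *child* $(c^j,u^j)$ is obtained from $(c,u)$ by raising $c_{i_j}$ to $e_{i_j}+1$, and lowering $u_{i_t}$ to $e_{i_t}$ for every $t<j$.

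**Algorithm 1: Depth-first specialization**

```
procedure search(c, u)
    optionally prune: return, or lower u
    if E(u) ≠ ∅ then return
    if E(c) = ∅ then
        if witness(c) = c then output c
        return
(a) choose e ∈ E(c) and a listing i_1, ..., i_r of C(e)
    for j := r downto 1 do search(c^j, u^j)
(b) return
endproc
```

The search starts at $(c^0,u^0)$. A *rule* is a way of making the choice at (a), and a node is *expanded* at the moment this choice is made. We write $m(x)=|E(c)|$, and $u(x)$ for the value of $u$ after any lowering. Pruning must be *sound*: it keeps $c\le u$ and loses no element of $\mathcal G$ in the box. It may depend on the input and on the nodes visited, but it does not read the rule's private memory or random bits.

The specialization step of ITVS takes for $e$ the first covered example in the given order. The bound $u$ expresses its test against the alternatives on the stack. MMCS is Algorithm 1 with the two pruning tests of Section 3. There the test $E(u)\ne\emptyset$ amounts to choosing an edge without candidates.

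**Lemma 5.** *For every rule and every sound pruning:*

1. *Each call outputs exactly the elements of $\mathcal G$ in its box, once each.*
2. *A path contains at most $m$ expanded nodes, and the tree has at most $2^\ell$ nodes.*
3. *When the call for $x$ ends, every $g\in\mathcal G$ with $g\le u(x)$ has been output.*

*Proof.* Let $z$ be a point of the box that does not cover $e$. It belongs to exactly one child, given by the first $j$ with $z_{i_j}>e_{i_j}$. If $E(u)\neq\emptyset$ the box has no solution, and if $E(c)=\emptyset$ it has no minimal solution other than possibly $c$. This gives (1).

The number $m(x)$ decreases strictly along a path. Two nodes on one path have different descriptions $c$, and any other two nodes have disjoint boxes. This gives (2).

For (3), we show that on entry to $(c,u)$ every $g\in\mathcal G$ with $g\le u$ is in the box or has been output. This holds at the root and is preserved by pruning. Let $g\le u^j$ lie in the parent's box. Then $g$ belongs to a child $j'\ge j$. If $j'>j$, that child has already been searched. Now (3) follows from (1). ∎

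### 4.2. Branching with advice

Put $\alpha=\lceil\ln 2m\rceil$, and let $M(x)$ be the number of $g\in\mathcal G$ with $g\le u(x)$. At an expanded node $(c,u)$ let

$$\rho_i(t)=\frac{|\{e'\in E(c)\mid e'_i\ge t\}|}{|E(c)|}.$$

This is the fraction of the covered examples that remain covered when $c_i$ is raised to $t$. For an integer $b\ge1$, an example $e\in E(c)$ and $i\in C(e)$, define

$$w_b(e,i)=\rho_i(e_i+1)^b,\qquad q_b(e)=\prod_{i\in C(e)}\bigl(1-w_b(e,i)\bigr).$$

The example is chosen from these quantities alone. The order of its candidates also depends on an *advice* $A$, which is a list of elements of $\mathcal G$, possibly with repetitions. We write $A(x)$ for the number of entries $g$ of $A$ with $g\le u(x)$.

**Algorithm 2: Choice of the example and the order**

```
procedure branch(c, u, A)
    b := least positive integer with q_b(e) ≥ 1/(2m) for some e ∈ E(c)
    e := an element of E(c) maximizing q_b
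    B := the entries g of A with g ≤ u
    while B is not empty do
        for each unlisted i ∈ C(e):
            σ_i := fraction of the entries g of B with g_i ≤ e_i
(c)     list next an unlisted i with σ_i^α ≤ 1 − w_b(e,i)
        B := the entries g of B with g_i ≤ e_i
    list the remaining candidates in any order
    return e and the listing
endproc
```

**Lemma 6.** *At an expanded node $x$, the integer $b$ exists and is at most $\lceil\ln 2M(x)\rceil$. The choice at* (c) *is always possible.*

*Proof.* Since $u$ is a solution, $M(x)\ge1$. Take $b=\lceil\ln 2M(x)\rceil$. The function $\rho_i$ is nonincreasing and $\rho_i(c_i)=1$. So there is a random point $X$ of the box with independent coordinates and

$$\Pr[X_i\ge t]=\rho_i(t)^b\qquad(c_i\le t\le u_i).$$

For $e\in E(c)$ we have $\Pr[X\le e]=q_b(e)$.

Let $g\in\mathcal G$ with $g\le u$, and put $t_i=\max(g_i,c_i)$. Every $e'\in E(c)$ has $e'_i<t_i$ for some $i$, so $\sum_i(1-\rho_i(t_i))\ge1$. Hence

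$$\Pr[X\ge g]=\prod_i\rho_i(t_i)^b\le\exp(-b).$$

If $X$ is a solution, it lies above one of these $M(x)$ elements $g$. This has probability at most $1/2$. Otherwise $X$ covers an element of $E(c)$. Therefore $\sum_{e\in E(c)}q_b(e)\ge1/2$, which proves the first claim.

At (c), every entry $g$ of $B$ satisfies $g\le u$ and $g\not\le e$. Thus $g_i>e_i$ for some candidate $i$, which must be unlisted. It follows that $\sum(1-\sigma_i)\ge1$ over the unlisted candidates. Taking products over them,

$$\prod\sigma_i^\alpha\le\exp(-\alpha)\le\frac1{2m}\le q_b(e)\le\prod\bigl(1-w_b(e,i)\bigr).$$

So at least one of them passes the test. ∎

### 4.3. Obtaining advice in linear space

Let $W(x)$ be the *set* of descriptions $\mathtt{witness}(u(y))$, where $y$ ranges over the expanded nodes in the subtree of $x$. All its elements are below $u(x)$. For an expanded node, therefore, $1\le|W(x)|\le M(x)$. Witnesses exist even in subtrees that produce no output.

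Put $K=4\ell+1$ and $R=2^\ell$. A *sketch* of a nonempty set $W\subseteq\mathcal L$ uses $K$ independently drawn hash functions $\mathcal L\to\{1,\dots,R\}$, each with uniform and pairwise independent values. Affine maps over $\mathrm{GF}(2)$ with a random Toeplitz matrix will do, and take $O(\ell)$ bits each. For each function the sketch keeps the element of $W$ with the least hash value, ties being broken lexicographically.

These $K$ elements are the *sample*. The *estimate* is $R$ divided by the median of the $K$ least values, and lies in $[1,R]$. A sketch is maintained under insertions, and repeated insertions have no effect.

Some expanded nodes are designated as *anchors*. While it is on the stack, an anchor $a$ holds:

- a sketch of the part of $W(a)$ found so far;
- an advice of $K$ entries;
- a *rating*, which estimates the size of the set from which the advice was drawn.

**Algorithm 3: The sampling rule**

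```
at (a), for the node x = (c,u):
    g := witness(u)
    a := the nearest anchor above x, if x is not the root
    if x is the root, or at least half of the entries
            of advice(a) are not ≤ u then
        make x an anchor, with an empty sketch and fresh hash functions
        advice(x) := K copies of g;  rating(x) := 1;  a := x
    insert g into the sketch of every anchor on the stack
    choose according to branch(c, u, advice(a))

at (b), if x is an anchor other than the root:
    a := the nearest anchor above x
    if estimate(x) ≥ 2 · rating(a) then
        advice(a) := sample(x);  rating(a) := estimate(x)
```

The following invariants are immediate.

- **(I1)** A node $x$ is always expanded with an advice $A$ satisfying $K/2<A(x)\le K$.
- **(I2)** The rating of an anchor never decreases. Each replacement at least doubles it, so the advice is replaced at most $\ell$ times.
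- **(I3)** The hash functions of an anchor have no influence on the search until its subtree is finished.

## 5. Example

Take a triangle on the vertices $1,2,3$ with pendant edges $\{1,1'\},\{2,2'\},\{3,3'\}$, a small member of a family used in [14]. Here $m=6$, $\alpha=3$, and

$$\mathcal G=\bigl\{\{1,2,3\},\{1',2,3\},\{1,2',3\},\{1,2,3'\}\bigr\}.$$

At the root, a triangle vertex leaves half of the edges unhit, and a pendant vertex leaves five sixths. So $q_1=1/4$ for a triangle edge and $q_1=1/12$ for a pendant edge. The rule takes $b=1$ and, say, the edge $\{1,2\}$.

If vertex $1$ is lowered first, the witness is $\{1',2,3\}$. Then $\sigma_1=1$ and $\sigma_2=0$. Only vertex $2$ passes test (c), and the listing is $(2,1)$.

The child searched first contains $1$ and forbids $2$. It rules out the whole advice, so it becomes an anchor. Its subtree outputs $\{1,2',3\}$, and its sample consists of copies of this set. The other child contains $2$ and forbids nothing. It continues with the advice held by the root, and its subtree outputs the remaining three solutions.

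## 6. Complexity analysis

Time and space are counted without the cost of the optional pruning.

**Theorem 7.** *With the sampling rule, the search stores $O(m\ell^2)$ bits, the size of $O(m\ell)$ descriptions. It spends time polynomial in $m$ and $\ell$ per node.*

*Proof.* The stack has at most $m+1$ nodes. Each holds $O(\ell)$ descriptions and hash functions, and a list of at most $n$ features. By Lemma 6, $b\le\ell+1$. So Algorithm 2 can be carried out exactly, with rational numbers of $O(\ell^2\log 2m)$ bits, of which a constant number are needed at a time. A witness is inserted into at most $m$ sketches. ∎

For Boolean features this is $O(mn)$ descriptions, which is the bound of [21] for branching factor $n$.

We turn to the number of nodes. Fix an integer $k\ge1$, which the algorithm does not know, and put $\beta=\lceil\ln2k\rceil$. Call a node *small* if $M(x)\le k$. Descendants of a small node are small.

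**Lemma 8.** *Suppose that the subtree of every small node contains at most $F$ expanded nodes, where $F\ge1$. Then the search enters at most $3mn^2F$ nodes before it terminates or makes output number $k+1$.*

*Proof.* Until that moment, every finished node is small, by Lemma 5(3). If the root is finished, there are at most $F$ expanded nodes. Otherwise each expanded node is one of at most $m$ on the stack, or lies in the subtree of one of their at most $mn$ finished children. In both cases there are at most $2mnF$ expanded nodes. Every node except the root is a child of one of them. ∎

### 6.1. Search with a fixed advice

**Lemma 9.** *Put $\Phi_A(x)=m(x)^\beta A(x)^\alpha$. If a small node $x$ is expanded with advice $A$, and $A(x)>0$, then its children $x_1,\dots,x_r$ satisfy*

$$\sum_{j=1}^r\Phi_A(x_j)\le\Phi_A(x).$$

*Proof.* Write $w_j=w_b(e,i_j)$. By Lemma 6, $b\le\beta$, so

$$\bigl(m(x_j)/m(x)\bigr)^\beta=\rho_{i_j}(e_{i_j}+1)^\beta\le w_j.$$

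The entries of $A$ below $u^j$ are those left in $B$ after $j-1$ candidates have been listed, and pruning can only remove more. By test (c),

$$\bigl(A(x_j)/A(x)\bigr)^\alpha\le\prod_{t<j}(1-w_t).$$

This also holds after $B$ has become empty, when the left side is zero. Finally,

$$\sum_{j=1}^r w_j\prod_{t<j}(1-w_t)=1-\prod_{j=1}^r(1-w_j)\le1.\qquad∎$$

**Lemma 10.** *Let $x$ be small. Let $Z$ be a set of nodes in its subtree, all expanded with the same advice $A$ during a time interval $J$. Suppose that the parent of each $y\in Z\setminus\{x\}$ is in $Z$ or was expanded before $J$. If $0<\lambda\le A(y)\le\Lambda$ for all $y\in Z$, then*

$$\sum_{y\in Z}m(y)^\beta\le m^2n\,(\Lambda/\lambda)^\alpha\,m(x)^\beta.$$

*Proof.* The set $Z$ induces a forest. If $x\in Z$, then $x$ is its only root. Otherwise each root is a child of an expanded node that was on the stack when $J$ began. So there are at most $mn$ roots, each with $\Phi_A\le m(x)^\beta\Lambda^\alpha$.

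By Lemma 9, the sum of $\Phi_A$ over any level of the forest is at most its sum over the roots. There are at most $m$ levels, and $\Phi_A(y)\ge m(y)^\beta\lambda^\alpha$ on $Z$. ∎

If memory for the solutions is available, this already gives a deterministic result. The *storing rule* uses a single growing set $A\subseteq\mathcal G$ as advice. Before expanding a node $x$ with $A(x)=0$, it adds $\mathtt{witness}(u(x))$ to $A$.

**Theorem 11.** *With the storing rule and any sound pruning, the search enters at most $3n^3m^{\beta+3}k^{\alpha+1}$ nodes before it terminates or makes output number $k+1$.*

*Proof.* Let $x$ be small and expanded. Every element added within its subtree is new and lies below $u(x)$. So at most $k$ versions of $A$ are used there. Apply Lemma 10 to each, with $\lambda=1$ and $\Lambda=k$. Since $m(y)\ge1$ at expanded nodes, Lemma 8 applies with $F=nm^{\beta+2}k^{\alpha+1}$. ∎

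### 6.2. Search with sampled advice

Put $\gamma=2^{-11}$. Call a sketch of $W$ *good* if it has the following two properties.

- **(G1)** Its estimate lies between $|W|/17$ and $17|W|$.
- **(G2)** For every $u\in\mathcal L$, if at least half of the sample is not below $u$, then more than $\gamma|W|$ elements of $W$ are not below $u$.

**Lemma 12.** *With probability at least $1-2^{-2\ell}$, the final sketch of every anchor $a$ is a good sketch of $W(a)$.*

*Proof.* First fix a set $W$ of size $D$, where $1\le D\le R$. Let $\mu$ be the least value of one hash function on $W$. The union bound gives $\Pr[\mu<R/(17D)]\le1/17$. For $s\ge2$ we also have

$$\Pr[\mu>sR/D]\le1/(s-1).$$

This is trivial if $sR/D\ge R$. Otherwise, the number of elements with hash value at most $\lfloor sR/D\rfloor$ has mean at least $s-1$ and variance at most its mean, and Chebyshev's inequality applies. In particular, $\Pr[\mu>17R/D]\le1/16$.

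Let $W'\subseteq W$ with $|W'|\le\gamma D$. The minimizing element lies in $W'$ only if $\mu>33R/D$ or some element of $W'$ has hash value at most $33R/D$. This has probability at most $1/32+33\gamma\le1/16$.

Of $K$ independent events, each of probability at most $1/16$, at least half occur with probability at most $2^K16^{-K/2}=2^{-K}$. Apply this to the two ways in which (G1) can fail, and to each of the sets $W'=\{g\in W\mid g\not\le u\}$ that has size at most $\gamma D$. The sketch fails to be good with probability at most $(2^\ell+2)2^{-K}\le2^{-3\ell}$.

Now let the $t$th anchor created use the $t$th of $2^\ell$ independent blocks of random bits. By (I3), the other blocks determine whether this anchor exists, and determine its set $W(a)$. Conditional on them, the bound for a fixed set applies. A union bound over $t$ completes the proof. ∎

The *zone* $Z(x)$ of an expanded node $x$ consists of $x$ and the expanded descendants that can be reached from it without entering another anchor. The *subanchors* of $x$ are the anchors whose parent lies in $Z(x)$.

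Put $\delta=2^{-22}$. A subanchor $y$ of an anchor $a$ is *heavy* if $|W(y)|>(1-\delta)|W(a)|$, and *light* otherwise. The next lemma is the reason why little memory suffices. Poor advice may allow one subanchor to be almost as rich in witnesses as $a$, but its sample prevents a second.

**Lemma 13.** *If all sketches are good, every anchor has at most one heavy subanchor.*

*Proof.* At every moment there is a set $V\subseteq W(a)$ such that $\mathrm{rating}(a)\le17|V|$ and the advice of $a$ satisfies (G2) for $V$. Initially $V=\{\mathtt{witness}(u(a))\}$. After a replacement by the sample of $y$, we take $V=W(y)$.

Let $y'$ be the first heavy subanchor of $a$. Once it is finished, whether or not the advice is replaced,

$$\mathrm{rating}(a)\ge\frac{\mathrm{estimate}(y')}2\ge\frac{|W(y')|}{34}\ge\frac{|W(a)|}{68}.$$

By (I2), from then on $|V|\ge|W(a)|/(68\cdot17)\ge2^{-11}|W(a)|$.

A later subanchor $y$ is created after $y'$ is finished, and only if at least half of the advice is not below $u(y)$. By (G2), more than $\gamma|V|\ge\delta|W(a)|$ elements of $W(a)$ are then not below $u(y)$. None of them is in $W(y)$, and $W(y)\subseteq W(a)$. So $y$ is light. ∎

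**Theorem 14.** *In the setting of Section 2, Algorithm 1 with the sampling rule and any sound pruning outputs each element of $\mathcal G$ exactly once. With probability at least $1-2^{-2\ell}$, simultaneously for all $k\ge1$, it enters at most*

$$(2m\ell)^{O(\log2k)}$$

*nodes before it terminates or makes output number $k+1$. The same bound holds in expectation. The implied constant is absolute.*

*Proof.* Correctness is Lemma 5(1). Assume that all sketches are good, and put $P=4(\ell+1)nm^3$.

*One zone.* Let $x$ be small and expanded. All nodes of $Z(x)$ use the advice of the same anchor. By (I2), time splits into at most $\ell+1$ intervals in which this advice is constant. Apply Lemma 10 to the nodes of $Z(x)$ expanded in each interval. By (I1) we may take $\Lambda/\lambda=2$, and $2^\alpha\le4m$. This gives the first of the inequalities

$$\sum_{y\in Z(x)}m(y)^\beta\le P\,m(x)^\beta,\qquad\sum_{y\text{ subanchor of }x}m(y)^\beta\le nP\,m(x)^\beta.\tag{1}$$

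The second follows because a node has at most $n$ children and $m(\cdot)$ decreases along paths.

*The subtree of a small anchor $a$.* Give $a$ level $0$. Give a heavy subanchor the level of the anchor above it, and a light subanchor that level plus one. Since $|W(a)|\le k$ and all witness sets are nonempty, an anchor of level $t$ satisfies $(1-\delta)^tk\ge1$. Hence $t\le\delta^{-1}\ln k$.

Let $T_t$ be the sum of $m(y)^\beta$ over the anchors of level $t$. By Lemma 13 these anchors form chains, each of at most $m$ members, along which $m(\cdot)$ decreases. The only chain of level $0$ starts at $a$. A chain of level $t>0$ starts at a subanchor of an anchor of level $t-1$. By (1),

$$T_0\le m\cdot m(a)^\beta,\qquad T_t\le mnP\cdot T_{t-1}.$$

The zones of these anchors partition the expanded nodes in the subtree of $a$. By (1), the number of these nodes is at most

$$P\sum_tT_t\le Q\,m(a)^\beta,\qquad\text{where }Q=2mP\,(mnP)^{\delta^{-1}\ln k}.$$

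*The subtree of any small expanded node $x$.* Its expanded nodes lie in $Z(x)$ or in the subtrees of its subanchors. By (1), there are at most

$$F=P(1+nQ)\,m^\beta=(2m\ell)^{O(\log2k)}$$

of them. Lemmas 8 and 12 now give the claimed probability bound.

If some sketch is not good, the tree still has at most $2^\ell$ nodes. This case adds less than one to the expectation. ∎

Taking $k=|\mathcal G|$ bounds the whole search, and Theorem 7 converts the number of nodes into time. The pruning tests of MMCS are sound and take polynomial time, so we obtain the following.

**Corollary 15.** *On a hypergraph with $n$ vertices, $m\ge1$ edges and $M\ge1$ minimal hitting sets, MMCS with the sampling rule runs in expected time $(2mn)^{O(\log2M)}$ and in space polynomial in $m$ and $n$. For $k\le M$ it produces its first $k$ outputs in expected time $(2mn)^{O(\log2k)}$.*

## 7. A lower bound for all rules

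We now work with hypergraphs and identify a description $c$ with a vertex set.

Let $d,s\ge2$. Take two disjoint vertex sets $V_0$ and $V_1$, called *sides*. Each side consists of $d$ disjoint *blocks*. A block is a complete bipartite graph whose two *halves* have $s$ vertices each. The hypergraph $H_{d,s}$ has an edge $\{p,q,v\}$ whenever $pq$ is a graph edge on one side and $v$ is a vertex of the other side. Thus $n=4ds$ and $m=4d^2s^3$.

Say that a vertex set *closes* a block if it contains one of its halves, or equivalently meets all its graph edges. A set hits $H_{d,s}$ if and only if, for each side, it closes all blocks of that side or contains the whole other side. So the minimal hitting sets are $V_0$, $V_1$, and the unions of one half from each of the $2d$ blocks. Hence $|\mathcal G|=4^d+2$.

**Theorem 16.** *On $H_{d,s}$, every run of Algorithm 1 has at least $s^{d-1}$ nodes. This holds for every rule, with no pruning or with either or both of the pruning tests of MMCS.*

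*Proof.* Suppose a set leaves at least one block unclosed on each side. Then it is not a hitting set. Nor is it redundant: each of its vertices $v$ has a private edge $\{p,q,v\}$, where $pq$ is a graph edge on the other side that the set misses.

Call a node $(c,u)$ *early* if $c$ leaves at least two blocks unclosed on each side. The root is early. By the previous paragraph, an early node is not redundant and has no violators. So along a path of early nodes, pruning does nothing.

Fix the tree of a run. For each block $B$, draw $t_B\in\{1,\dots,s\}$ uniformly and independently, and walk down from the root as follows. At an early node, examine the candidates $i_1,i_2,\dots$ in their listed order. If a candidate is the $t_B$th vertex of its block $B$ to be examined during the whole walk, *reject* it and continue. Otherwise *accept* it and move to its child. Stop at the first node that is not early.

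At each early node of the walk, $c$ is the set of accepted vertices and $u$ is the complement of the set of rejected vertices. No vertex is examined twice, and each block has at most one rejected vertex. Every edge contains two vertices of one block. Hence $u$ hits every edge and the node is expanded. For the same reason, some candidate of the chosen edge is accepted. So the walk does reach a node $x$ that is not early.

At $x$, at least $d-1$ blocks are closed. In each such block $B$ at least $s$ vertices have been examined, so one has been rejected. The path to $x$ determines the entire sequence of acceptances and rejections. It therefore determines $t_B$ for each of these blocks.

Thus the walk stops at any given node with probability at most $s^{-(d-1)}$. There must be at least $s^{d-1}$ nodes. ∎

**Corollary 17.** *For $2\le d\le s$, every such run has at least $(2m\ell)^{\log_2(2|\mathcal G|)/72}$ nodes. In particular, no choice of branching edges and vertex orders makes MMCS output-polynomial, even when all edges have three vertices.*

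*Proof.* We have $2m\ell=32d^3s^4\le s^{12}$ and $\log_2(2|\mathcal G|)\le2d+2\le6(d-1)$, which gives the first claim. For $d=\lceil\log_2s\rceil$, the combined size $N$ of input and output is $s^{\Theta(1)}$, and the number of nodes is $N^{\Omega(\log N)}$. ∎

This answers the question of [14] for branching heuristics, without any complexity assumption. It does not cover arbitrary further pruning, since a perfect test would remove every fruitless subtree. The obstacle lies in the search itself: hypergraphs with edges of bounded size can be dualized in output-polynomial time by other means [8].

## 8. Conclusion

Over products of chains, depth-first specialization can keep the linear memory of ITVS and still list $\mathcal G$ in expected quasi-polynomial time. It suffices to choose the negative example separately at each node, and to order the alternatives using samples from finished subtrees. The resulting bound $(2m\ell)^{O(\log2|\mathcal G|)}$ also holds for MMCS. For both searches, no branching rule improves the worst-case exponent by more than a constant factor.

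The results have limits. The rule needs all examples at hand, and we restart the search when a new one arrives. The constant in the exponent of Theorem 14 is very large, unlike that of Theorem 11, and we have not tested either rule experimentally. We leave open whether a deterministic rule attains the same bound with linear memory and polynomial time per node.
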